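# Gradient Subspace Distance Governs Excess Risk under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Public data can reduce the noise in private training by supplying, at each iterate, a $k$-dimensional subspace onto which the private gradients are projected. Gu, Kamath and Wu bound the excess risk of this method by $O(k/n\epsilon)$ plus a term controlled by the Gradient Subspace Distance (GSD) between the public and private data. Their guarantee is $(\epsilon,\delta)$-differential privacy. We obtain a bound of the same form with $\delta=0$ and no dependence on the model dimension. For convex losses with normalized smoothness $\kappa$, and with $u=k/n\epsilon$, our excess risk is $\widetilde O(\min\{(1+\kappa)^{1/3}u,\sqrt u\})$ plus a constant times the reconstruction error. That error is at most the GSD when the private gradients have rank $k$. We show that no purely private algorithm can improve on $u+\mathrm{GSD}$. We also show that the dependence on $\kappa$ is optimal, up to logarithms, among algorithms that evaluate the public subspace at most $e^{ck}$ times.

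## 1 Introduction

Trained models can reveal their training examples, and *differential privacy* (DP) [DMNS06] is the standard way to limit this leakage. Its cost grows with the number of parameters $p$. For Lipschitz convex losses on $n$ examples, the optimal excess risk is about $\sqrt p/n\epsilon$ under $(\epsilon,\delta)$-DP, and $p/n\epsilon$ under the stronger *pure* $\epsilon$-DP [BST14]. For large models both bounds are vacuous.

Public data offers a way around this. Projected DP-SGD [ZWB21] computes the top-$k$ subspace of the public gradients at the current iterate and projects the noisy private gradient onto it. The main theorem of Gu, Kamath and Wu [GKW23, Theorem 4.1] concerns convex, $L$-Lipschitz, smooth losses with rank-$k$ gradients. It states that under $(\epsilon,\delta)$-DP this method has excess risk
$$O\!\left(\frac{kL^2}{n\epsilon}\right)+O\!\left(L\sum_t\frac{\|R_t\|_F}{\|G_t\|_F}\right),\tag{1}$$
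with the dependence on $\delta$ and on the diameter suppressed. Here $G_t$ is the private gradient matrix at step $t$ and $R_t$ is the part of it that the projection discards. They then bound $R_t$ in terms of GSD.

The term $k/n\epsilon$ is what *pure* DP would cost in a fixed $k$-dimensional space. This suggests a question: *does (1) survive when $\delta=0$?* The obstacle is that the public subspace moves with the iterate. There is no single low-dimensional space on which to run the exponential mechanism, and replacing Gaussian noise by Laplace noise gives only $\sqrt{k/n\epsilon}$. A second question is whether GSD is a cost of one particular algorithm or of the problem itself.

We answer both questions. Table 1 compares the bounds.

**Table 1.** Excess risk, up to constants, with Lipschitz constant and diameter equal to 1. Here $u=k/n\epsilon$, $\kappa$ is the smoothness, and $\Lambda$ is the reconstruction error.

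| Result | Privacy | Excess risk |
|---|---|---|
| Projected DP-SGD [ZWB21, GKW23] | $(\epsilon,\delta)$ | $u+\Lambda$, with $\log(1/\delta)$ suppressed |
| No public data [BST14, LWMW25] | pure | $p/n\epsilon$, up to logarithms |
| Projection with Laplace noise (standard analysis) | pure | $\sqrt u+\Lambda$ |
| **Theorem 4.2** | **pure** | $\min\{u(1+\kappa^{1/3}\sqrt{\log(2/u)}),\sqrt u\}+\Lambda$ |
| **Theorem 4.4** (lower bound, all algorithms) | pure | $u+\mathrm{GSD}$ |
| **Theorem 4.5** (lower bound, $e^{ck}$ subspace queries) | pure | $\min\{u(1+\kappa/\log(2+\kappa))^{1/3},\sqrt u\}$ |

Our contributions are as follows.

1. **We prove the GSD risk bound under pure DP.** For $\kappa=O(1)$ the privacy term is $O(u\sqrt{\log(2/u)})$. This is a nearly quadratic improvement on the dimension-free rate given by standard pure-DP tools. We assume neither low rank nor a singular value gap, and the algorithm does not need to know the GSD.

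2. **We show that GSD is a cost of the problem.** In high dimension, every $\epsilon$-DP algorithm has worst-case excess risk $\Omega(u+\mathrm{GSD})$.

3. **We determine the price of a moving subspace.** With a fixed subspace, rate $u$ needs no smoothness. With a moving subspace accessed through queries, the optimal rate grows like $\kappa^{1/3}u$ until it reaches $\sqrt u$.

As a corollary, the public dataset can also be chosen under pure DP (Section 5).

## 2 Related Work

**Pre-conditioning.** Public gradients are used to project or reshape private updates in [ZWB21, YZCL21, KRRT21, AGM+22]. Kairouz et al. [KRRT21] already obtain an additive term in the largest principal angle. All of these methods use Gaussian noise and need $\delta>0$. When $\delta>0$, the problem is unconstrained, and the gradients lie in a fixed $k$-dimensional subspace, the rate $\sqrt{k\log(1/\delta)}/n\epsilon$ is attainable without public data [SSTT21, KRRT21]. Li et al. [LLH+22] extend this to approximately low rank.

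**Optimization under Pure DP.** The exponential mechanism attains $p/n\epsilon$ [BST14], and Lowy [Low26] treats heavy-tailed gradients. Lin et al. [LWMW25] convert approximate DP into pure DP. On general domains their conversion takes $\log(1/\delta)$ of order $p$, so applying it to (1) brings back the ambient dimension. Asi et al. [AFKT21] give a pure-DP Frank–Wolfe method for $\ell_1$ geometry. We know of no earlier pure-DP bound for moving subspaces and general convex domains that is independent of $p$ and better than $\sqrt u$.

**Lower Bounds with Public Data.** Ullah et al. [UMB+24] study public samples from the private distribution. Thaker et al. [TSWS24] prove a lower bound for two-stage linear regression with an inexact public subspace. Our lower bounds use the group-privacy argument of [HT10, BST14], and the $\Omega(u)$ part of Theorem 4.4 is essentially theirs. The chain of blocks in Theorem 4.5 follows Nemirovski [Nem94].

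**Borrowed Techniques.** Tree aggregation is due to [DNPR10, CSS11] and was applied to gradient differences in [AFKT21, ZTC22]. Accelerating a solver that works only on small balls is due to Carmon et al. [CJJ+20], and was used for approximate DP in [CJJ+23]. Our damped step is modelled on [CHJ+22]. That acceleration tolerates biased gradients on bounded domains goes back to [dAs08]. The new steps are a clipping analysis whose bias does not accumulate along the tree, the combination that gives $\kappa^{1/3}$, and a subspace map that contains every private gradient while hiding the minimizer.

## 3 Preliminaries

**Notation.** The domain $W\subset\mathbb R^p$ is compact and convex, with diameter at most $D$. A dataset is a list of convex, $L$-Lipschitz, $\beta$-smooth losses $f_1,\dots,f_n$. We allow $\beta=\infty$, in which case $\nabla$ denotes a fixed choice of subgradient. As in [ZWB21, Theorem 5], on which (1) is based, the objective is the empirical risk $F=\frac1n\sum_if_i$. Its minimizer on $W$ is $w^*$. We put
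$$u=\frac{k}{n\epsilon},\qquad \kappa=\frac{\beta D}{L},$$
and assume $u\le1$ throughout. We write $\mathrm{clip}_c$ for projection onto the centred ball of radius $c$.

**Definition 1 (Differential Privacy [DMNS06]).** An algorithm $\mathcal A$ is $\epsilon$-DP if $\Pr[\mathcal A(X)\in S]\le e^\epsilon\Pr[\mathcal A(X')\in S]$ for all events $S$ and all datasets $X,X'$ that differ in one example.

Privacy parameters add under adaptive composition. For datasets that differ in $n'$ examples, the factor $e^\epsilon$ becomes $e^{n'\epsilon}$ (group privacy).

**Definition 2 (Public Subspace and Reconstruction Error).** A *public subspace map* assigns measurably to each $w\in W$ a subspace $U(w)$ of dimension at most $k$, with orthogonal projector $\Pi(w)$. The main example is the top-$k$ subspace of the public gradients at $w$. Let $G(w)\in\mathbb R^{n\times p}$ have rows $\nabla f_i(w)$, and define
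$$R(w)=G(w)(I-\Pi(w)),\qquad \Lambda(w)=\frac{\|R(w)\|_F}{L\sqrt n}.$$

**Definition 3 (Gradient Subspace Distance [GKW23]).** Suppose $\dim U(w)=k$. Let $\theta_1\le\dots\le\theta_k$ be the principal angles between $U(w)$ and the top-$k$ right singular subspace of $G(w)$. Then $\mathrm{GSD}(w)=(\sum_i\sin^2\theta_i)^{1/2}$.

**Laplace Noise on a Subspace.** For a $q$-dimensional subspace $E$, let $\mathrm{Lap}_E(b)$ have density proportional to $e^{-\|x\|/b}$ on $E$. It has mean zero and $\mathbb E\|x\|^2=q(q+1)b^2$. Adding it to an $E$-valued statistic of $\ell_2$-sensitivity $c$ is $(c/b)$-DP.

**Spherical Caps.** If $v$ is uniform on the unit sphere of $\mathbb R^q$, $\|w\|\le1$ and $t>0$, then [Bal97, Lemma 2.2]
$$\Pr[\langle v,w\rangle\ge t]\le e^{-qt^2/2}.\tag{2}$$

## 4 Gradient Subspace Distance under Pure Privacy

We describe the algorithm after rescaling to $L=D=1$, so that the smoothness is $\kappa$. Set
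$$d=\lceil\log_2(2/u)\rceil,\quad S=2^d-1,\quad m=\max\{64,\lceil d(32\kappa)^{2/3}\rceil\},\quad a=\frac4m,\quad \rho=\frac4{\sqrt m}.$$

The inner routine works on a small convex set and tracks the gradient with a binary tree. For $1\le s\le S$, define $h$ by $2^h\le s<2^{h+1}$, and let $2^j$ be the largest power of two dividing $s$. The *parent* of $s$ is $s^-=s-2^j$, which is $0$ exactly when $j=h$. Given a budget $\epsilon_0$, node $s$ receives a clipping threshold and a privacy parameter:
$$(c_s,\epsilon_s)=\begin{cases}\big(1,\;2^{h-d}\epsilon_0/4\big)&\text{if } j=h,\\[2pt] \big(4d^{-3/2}2^{j-h},\;2^{j-d}\epsilon_0/(2d)\big)&\text{if } j<h.\end{cases}$$

> **Algorithm 1: Local Solver**
>
> **Input:** compact convex $K\subseteq W$, budget $\epsilon_0\le\epsilon$.
>
> 1. Pick $y_1\in K$. Set $g_0=g_0'=0$, $P_{i,0}=0$ and $U_0=\{0\}$.
> 2. For $s=1,\dots,S$:
>    - Set $U_s=U(y_s)$ and $P_{i,s}=\Pi(y_s)\nabla f_i(y_s)$.
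>    - Set $Y_s=\frac1n\sum_i\mathrm{clip}_{c_s}(P_{i,s}-P_{i,s^-})$.
>    - Draw $\xi_s,\xi_s'$ independently from $\mathrm{Lap}_{U_s+U_{s^-}}(2c_s/(n\epsilon_s))$.
>    - Set $g_s=g_{s^-}+Y_s+\xi_s$ and $g'_s=g'_{s^-}+Y_s+\xi_s'$.
>    - Pick $v_s\in\arg\min_{v\in K}\langle g_s,v\rangle$ and set $y_{s+1}=y_s+\frac2{s+1}(v_s-y_s)$.
>
> **Output:** $y=y_{S+1}$, $\tilde g=\sum_s\omega_sg_s$ and $\hat g=\sum_s\omega_sg_s'$, where $\omega_s=\frac{2s}{S(S+1)}$.

The outer routine is an accelerated method with restarts. It uses $\tilde g$ to choose a step size. It then steps along $\hat g$, whose noise played no part in that choice.

> **Algorithm 2: Accelerated Projected Descent**
>
> **Input:** $\hat w\in W$. Set $J=\lceil\log_2(1/(u\sqrt m))\rceil$.
>
> For phases $j=1,\dots,J$:
>
> 1. Set $\lambda=2^{-j}$, $\epsilon_0=2^{-(J-j)/4}\epsilon/(7m)$ and $x_0=z_0=\hat w$.
> 2. For $t=1,\dots,m$:
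>    - Get $(y,\tilde g,\hat g)$ from Algorithm 1 on $K=\{(1-a)x_{t-1}+az: z\in W,\ \|z-z_{t-1}\|\le\rho\}$.
>    - Let $\alpha$ be the largest number in $[0,1]$ for which $v=\mathrm{Proj}_W(z_{t-1}-2\alpha a\tilde g/\lambda)$ satisfies $\|v-z_{t-1}\|\le\rho$.
>    - Set $x_t=(1-\alpha)x_{t-1}+\alpha y$ and $z_t=\mathrm{Proj}_W(z_{t-1}-\alpha a\hat g/\lambda)$.
> 3. Set $\hat w=x_m$.
>
> **Output:** $\hat w$.

From now on, $\Lambda$ denotes the largest value of $\Lambda(w)$ over the points at which a run evaluates gradients. It is a random variable, and it is at most $\sup_{w\in W}\Lambda(w)$.

### 4.1 Gradient Differences Give an Accurate Local Model

A difference of two projected gradients lies in a known subspace of dimension at most $2k$. Its norm need not be small, because $\Pi$ may jump between nearby points. The next lemma shows that clipping it anyway costs only $O(\Lambda)$ over the whole tree.

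**Lemma 4.1 (Local Model).** *Algorithm 1 is $\epsilon_0$-DP. Suppose $\operatorname{diam}K\le r$ and $\kappa r\le d^{-3/2}$, and let $\sigma=177k/(n\epsilon_0)$. Then there are an affine function $\ell\le F$, a vector $\bar g$ and a number $\nu\ge0$, none depending on the draws $\xi'_s$, such that:*

1. *$\|\bar g-\nabla\ell\|\le8\Lambda$;*
2. *$F(y)\le\min_K\ell+r(8\Lambda+\nu)$;*
3. *$\|\tilde g-\bar g\|\le\nu$ and $\mathbb E\nu^2\le\sigma^2$;*
4. *given all the $\xi_s$, the vector $\zeta=\hat g-\bar g$ has mean zero and $\mathbb E\|\zeta\|^2\le\sigma^2$.*

*Proof.* **Privacy.** The statistic $Y_s$ has sensitivity $2c_s/n$. It lies in $U_s+U_{s^-}$, which is determined by earlier noisy outputs. For each $j<h$ there are $2^{h-j-1}$ nodes with indices $(h,j)$. Hence
$$\sum_s\epsilon_s=\sum_{h<d}2^{h-d}\epsilon_0\Big(\frac14+\frac h{4d}\Big)\le\frac{\epsilon_0}2 .$$
Each $Y_s$ is released twice, so the total is at most $\epsilon_0$.

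**Bias.** Define $\bar g_0=0$ and $\bar g_s=\bar g_{s^-}+Y_s$. We claim that
$$\|\bar g_s-\nabla F(y_s)\|\le8\Lambda.\tag{3}$$
Let $2^h=s_0<s_1<\dots<s_q=s$ be the chain with $s_{l-1}=s_l^-$. For $l\ge1$ write $c(l)=c_{s_l}$, so that $c(l+1)\le c(l)/2$. From step $2^h$ onward, each move has length at most $2^{1-h}r$. Smoothness and $\kappa r\le d^{-3/2}$ therefore give
$$\|\nabla f_i(y_{s_l})-\nabla f_i(y_{s_{l-1}})\|\le c(l)/2.\tag{4}$$

Let $l^*$ be the number of indices $l\ge1$ with $c(l)>\Lambda$, and fix $1\le l\le l^*$. Let $\varrho_i$ be the sum of the norms of $(I-\Pi)\nabla f_i$ at $y_{s_l}$ and at $y_{s_{l-1}}$. Then $\frac1n\sum_i\varrho_i^2\le4\Lambda^2$. By (4), clipping changes the $i$-th term of $Y_{s_l}$ by at most
$$(\varrho_i-c(l)/2)_+\le\frac{\varrho_i^2}{2c(l)}.$$
So it changes $Y_{s_l}$ by at most $2\Lambda^2/c(l)$. Summed over $l\le l^*$, these changes total at most $4\Lambda$.

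No clipping occurs at $s_0$. Without clipping, $\sum_{l=0}^{l^*}Y_{s_l}$ would telescope to $\Pi(y_{s_{l^*}})\nabla F(y_{s_{l^*}})$, which is within $\Lambda$ of $\nabla F(y_{s_{l^*}})$.

For the remaining indices, $\sum_{l>l^*}c(l)\le2\Lambda$. So the terms $Y_{s_l}$ with $l>l^*$ have total norm at most $2\Lambda$, and (4) gives $\|\nabla F(y_s)-\nabla F(y_{s_{l^*}})\|\le\Lambda$. Adding the four contributions proves (3).

**Noise.** The error $g_s-\bar g_s=\sum_l\xi_{s_l}$ is a sum of martingale differences. The noise scale is $8\cdot2^{d-h}/(n\epsilon_0)$ at $s_0$. At each of the other nodes, of which there are at most $d$, it is $16d^{-1/2}2^{d-h}/(n\epsilon_0)$. Since $2k(2k+1)\le6k^2$,
$$\big(\mathbb E\|g_s-\bar g_s\|^2\big)^{1/2}\le\sqrt{6\cdot320}\;\frac{2^{d-h}k}{n\epsilon_0}\le44\,\frac{2^{d-h}k}{n\epsilon_0}.$$
Put $\bar g=\sum_s\omega_s\bar g_s$ and $\nu=u+\sum_s\omega_s\|g_s-\bar g_s\|$. Each $s$ has $\omega_s2^{d-h}\le4/S$, so Minkowski's inequality gives part 3. Given all the $\xi_s$, the draws $\xi_s'$ are independent and centred. The same calculation then gives part 4.

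**Optimization.** Let $\ell_s$ be the linearization of $F$ at $y_s$, and let $\ell=\sum_s\omega_s\ell_s$. Part 1 follows from (3). By smoothness,
$$F(y_{s+1})\le\tfrac{s-1}{s+1}F(y_s)+\tfrac2{s+1}\ell_s(v_s)+\tfrac{2\kappa r^2}{(s+1)^2}.$$
Multiplying by $s(s+1)/2$ and summing gives
$$F(y)\le\sum_s\omega_s\ell_s(v_s)+\frac{2\kappa r^2}{S+1}.$$
The last term is at most $ru$. For any $v\in K$, the choice of $v_s$ gives $\ell_s(v_s)\le\ell_s(v)+r\|g_s-\nabla F(y_s)\|$. Together with (3), this proves part 2. ∎

Lemma 4.1 says that a whole local optimization costs about as much privacy as one noisy gradient. Algorithm 2 needs only $m\approx\kappa^{2/3}$ of these per phase.

### 4.2 The Risk Bound Holds with $\delta=0$

We first bound the excess risk by the reconstruction error, and then bound that error by GSD.

**Theorem 4.2 (Excess Risk).** *There is an algorithm that, for every public subspace map, is $\epsilon$-DP and returns $\hat w\in W$ with*
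$$\mathbb E F(\hat w)-F(w^*)\le C\,LD\,\min\Big\{u\big(1+\kappa^{1/3}\sqrt{\log(2/u)}\big),\ \sqrt u\Big\}+16\,LD\,\mathbb E\Lambda ,$$
*where $C$ is an absolute constant. It evaluates the gradients and the public subspace at $O(u^{-2}\log(2/u))$ points.*

*Proof.* Take $L=D=1$. It suffices to prove the bound $O(\min\{u\sqrt m,\sqrt u\})+16\,\mathbb E\Lambda$.

**The case $m>1/u$, including $\kappa=\infty$.** Run $T=\lceil1/u\rceil$ steps of $w_{t+1}=\mathrm{Proj}_W(w_t-g_t/\sqrt T)$, where
$$g_t=\tfrac1n\sum_i\mathrm{clip}_1(\Pi(w_t)\nabla f_i(w_t))+\mathrm{Lap}_{U(w_t)}(2T/(n\epsilon)).$$
Output the average iterate. This is $\epsilon$-DP, and $\mathbb E\|g_t\|^2\le1+8T^2u^2\le33$. Telescoping $\|w_t-w^*\|^2$ gives $\frac1T\sum_t\mathbb E\langle g_t,w_t-w^*\rangle\le17/\sqrt T$. The conditional mean of $g_t$ is within $\Lambda(w_t)$ of $\nabla F(w_t)$. By convexity, the excess risk is at most $17\sqrt u+\mathbb E\Lambda$.

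**The case $m\le1/u$.** Run Algorithm 2. It is $\epsilon$-DP because $\sum_{i\ge0}2^{-i/4}<7$. It visits $JmS=O(u^{-2}\log(2/u))$ points. Each set $K$ has diameter at most $r=2a\rho=32m^{-3/2}$. The choice of $m$ gives $r\le a$ and $\kappa r\le d^{-3/2}$, so Lemma 4.1 applies to every call, conditionally on the past.

*One step.* Fix a phase and put
$$X_t=F(x_t)-F(w^*)-16\Lambda,\qquad D_t=\|z_t-w^*\|\le1,\qquad b=\|z_t-z_{t-1}\|.$$
The point $(1-a)x_{t-1}+av$ lies in $K$. Parts 1 and 2 of Lemma 4.1 and $\ell\le F$ give
$$F(y)\le(1-a)F(x_{t-1})+aF(w^*)+a\langle\bar g,v-w^*\rangle+16a\Lambda+2a\rho\nu.$$
By convexity,
$$X_t\le(1-\alpha a)X_{t-1}+\alpha a\langle\bar g,v-w^*\rangle+2a\rho\nu.\tag{5}$$
Decompose the inner product as
$$\langle\bar g,v-w^*\rangle=\langle\hat g,z_t-w^*\rangle+\langle\tilde g,v-z_t\rangle-\langle\zeta,z_t-w^*\rangle+\langle\bar g-\tilde g,v-z_t\rangle.$$
The optimality condition for the projection that defines $z_t$ gives
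$$\alpha a\langle\hat g,z_t-w^*\rangle\le\tfrac\lambda2(D_{t-1}^2-D_t^2-b^2).$$
The point $v$ minimizes $\alpha a\langle\tilde g,z\rangle+\frac\lambda4\|z-z_{t-1}\|^2$ over $z\in W$, so
$$\alpha a\langle\tilde g,v-z_t\rangle\le\tfrac\lambda4(b^2-\|v-z_{t-1}\|^2).$$
The last two terms of the decomposition, multiplied by $\alpha a$, total at most
$$-\alpha a\langle\zeta,z_{t-1}-w^*\rangle+a(\|\zeta\|+\nu)b+a\rho\nu.$$
If $\alpha<1$, then $\|v-z_{t-1}\|=\rho$ by continuity, and $\lambda\rho^2/4=a\lambda$. Substituting into (5) and maximizing over $b$ yields
$$X_t\le(1-\alpha a)X_{t-1}-a\lambda\mathbf 1[\alpha<1]+\tfrac\lambda2(D_{t-1}^2-D_t^2)+N_t,\tag{6}$$
where
$$N_t=-\alpha a\langle\zeta,z_{t-1}-w^*\rangle+3a\rho\nu+a^2(\|\zeta\|+\nu)^2/\lambda .$$

*One phase.* Let $N=\max_{0\le t_0\le m}\sum_{t>t_0}N_t$. Suppose first that $X_t>\lambda$ for all $t<m$. Then the first two terms on the right of (6) total at most $X_{t-1}-a\lambda$ at every step. Since $ma=4$, we get $X_m\le X_0-\frac72\lambda+N$.

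Otherwise, let $t_0<m$ be the last index with $X_{t_0}\le\lambda$. At step $t_0+1$ we have $(1-\alpha a)X_{t_0}\le\lambda$. At all later steps we have $(1-\alpha a)X_{t-1}\le X_{t-1}$. Hence $X_m\le\frac32\lambda+N$.

In both cases, for any $Z\ge0$,
$$X_0\le5\lambda+Z\quad\Longrightarrow\quad X_m\le\tfrac52\lambda+Z+(N-\lambda)_+.\tag{7}$$

*The noise in a phase.* The step size $\alpha$ does not depend on the draws $\xi'_s$ of the current call. By part 4 of Lemma 4.1, the partial sums $M_t$ of the first terms of $N_t$ therefore form a martingale with $\mathbb EM_m^2\le ma^2\sigma^2$. We have $N\le A+A'$, where
$$A=2\max_t|M_t|+3a\rho\sum_t\nu_t,\qquad A'=\frac{a^2}\lambda\sum_t(\|\zeta_t\|+\nu_t)^2 .$$
Doob's and Minkowski's inequalities give
$$(\mathbb EA^2)^{1/2}\le4a\sqrt m\,\sigma+3ma\rho\sigma=64\sigma/\sqrt m.$$
Also $\mathbb EA'\le64\sigma^2/(m\lambda)$. Since $(N-\lambda)_+\le A^2/(4\lambda)+A'$,
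$$\mathbb E(N-\lambda)_+\le\frac{1088\,\sigma^2}{m\lambda}.\tag{8}$$

*All phases.* Initially $X_0\le1$, and $\lambda$ halves from one phase to the next, so (7) can be chained along every run. In phase $j$ we have $\sigma=O(um\,2^{(J-j)/4})$. Taking expectations and using (8),
$$\mathbb EF(\hat w)-F(w^*)-16\,\mathbb E\Lambda\le\tfrac52\,2^{-J}+O(u^2m\,2^J)\sum_{j\le J}2^{-(J-j)/2}=O(u\sqrt m).\qquad∎$$

Because of the clipping, the privacy guarantee holds even if the losses are not convex, Lipschitz or smooth. The next lemma is a gap-free form of [GKW23, Lemma 4.2].

**Lemma 4.3 (Reconstruction Error).** *Let $s_1\ge s_2\ge\cdots$ be the singular values of $G(w)\ne0$, and let $\dim U(w)=k$. Then*
$$\Lambda(w)\le\frac{\|R(w)\|_F}{\|G(w)\|_F}\le\mathrm{GSD}(w)+\Big(\frac{\sum_{i>k}s_i^2}{\sum_is_i^2}\Big)^{1/2}.$$

*Proof.* The first inequality holds because $\|G(w)\|_F\le L\sqrt n$. For the second, let $v_i$ be the right singular vectors of $G(w)$. Then $\|R(w)\|_F^2=\sum_is_i^2\|(I-\Pi(w))v_i\|^2$. The norm in the sum is at most $\sin\theta_k\le\mathrm{GSD}(w)$ for $i\le k$, and at most $1$ for $i>k$. ∎

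So the ratio that (1) sums over the steps enters Theorem 4.2 only through its maximum over the points our algorithm visits. For rank-$k$ gradients and $\kappa=O(1)$, the excess risk under pure DP is
$$O\Big(LD\Big[\frac k{n\epsilon}\sqrt{\log\frac{2n\epsilon}k}+\sup_{w\in W}\mathrm{GSD}(w)\Big]\Big).\tag{9}$$

### 4.3 Every Algorithm Pays for GSD

An algorithm could use the public data in some way other than projection, or ignore it. We show that this does not help in the worst case.

**Theorem 4.4 (Minimax Lower Bound).** *Let $\epsilon\le1/2$, $\gamma\in[0,1]$ and $p\ge k+8(n\epsilon+1)$. There are a domain $W$ and a fixed $k$-dimensional public subspace such that the following holds. For every $\epsilon$-DP algorithm, some dataset of linear losses has gradient matrix of rank exactly $k$, has $\mathrm{GSD}\le\gamma$, and forces expected excess risk $\Omega(LD(u+\gamma))$.*

*Proof.* Let $U=\mathrm{span}(e_1,\dots,e_k)$, and let $W$ be the product of the unit balls of $U$ and $U^\perp$. The losses are $f_i(w)=-\langle x_i,w\rangle$ with $\|x_i\|\le1$. General $L$ and $D$ follow by rescaling. Note that $n\ge2k$.

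**The term $\gamma$.** Draw $v$ uniformly from the unit sphere of $U^\perp$. Let $x_i=e_{i+1}$ for $i<k$, and let $x_i=\sqrt{1-\gamma^2}\,e_1+\gamma v$ for $i\ge k$. The rank is $k$ and the GSD is $\gamma$. Since $W$ is a product, the excess risk of $\hat w$ is at least $\frac\gamma2(1-\langle v,\hat w\rangle)$.

On the all-zero dataset the output is independent of $v$. Group privacy and (2) therefore give
$$\Pr[\langle v,\hat w\rangle\ge1/2]\le e^{n\epsilon-(p-k)/8}\le1/2.$$
Averaged over $v$, the expected excess risk is at least $\gamma/8$.

**The term $u$.** Draw $v$ uniformly from the unit sphere of $U$. Let $n'=\max\{1,\lfloor k/(16\epsilon)\rfloor\}$, so that $u/32\le n'/n\le1/2$. The dataset consists of $n'$ copies of $v$, the vectors $\eta e_1,\dots,\eta e_k$ with $\eta=u/1536$, and zeros. The rank is $k$ and the GSD is $0$.

Comparing with the dataset in which the copies of $v$ are replaced by zeros,
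$$\Pr[\langle v,\hat w\rangle\ge1/2]\le e^{n'\epsilon}\min\{\tfrac12,e^{-k/8}\}\le\max\{\sqrt e/2,\,1/\sqrt2\}<\tfrac56 .$$
The excess risk is at least $F(\hat w)-F(v)\ge\frac{n'}n(1-\langle v,\hat w\rangle)-2\eta$. Its expectation is at least $u/768$.

The larger of the two bounds is $\Omega(u+\gamma)$. ∎

Theorem 4.4 shows that (9) is minimax optimal. The GSD term is tight up to a constant, and the privacy term is tight up to $\sqrt{\log(2/u)}$.

### 4.4 A Moving Subspace Makes Smoothness Necessary

Suppose the subspace is fixed and $\Lambda=0$. Then $F$ depends only on $\Pi w$, and the exponential mechanism on $\Pi W$ attains $O(LDu)$ for any $\kappa$ [BST14]. We now show that moving subspaces are harder. The algorithms considered here may read the private losses in full and use unlimited computation. Like Projected DP-SGD and Algorithm 2, they see the public data only through queries $w\mapsto U(w)$.

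**Theorem 4.5 (Smoothness Lower Bound).** *Let $\epsilon\le1/2$, $k\ge65$ and $Q+1\le e^{(k-1)/16}$. Let $W$ be a Euclidean ball whose dimension exceeds a sufficiently large polynomial in $n\epsilon$. Suppose an algorithm makes at most $Q$ subspace queries and is $\epsilon$-DP for every public subspace map. Then there are a map and a dataset, with $\Lambda(w)=0$ for all $w\in W$, on which its expected excess risk is*
$$\Omega\Big(LD\min\Big\{u\Big(1+\frac\kappa{\log(2+\kappa)}\Big)^{1/3},\ \sqrt u\Big\}\Big).$$

*Proof.* Take $W$ to be the unit ball. For a small absolute constant $c$, let
$$B=\big\lfloor c\min\{1/u,\ (\kappa/\log(2+\kappa))^{2/3}\}\big\rfloor.$$
If $B=0$, the claimed bound is $\Omega(LDu)$. It follows from the second construction in Theorem 4.4, which works unchanged on the ball. So assume $B\ge1$. It suffices to prove the bound $\Omega(u\sqrt B)$.

**The loss.** Put $q=k-1$, $\Delta=B^{-3/2}/8$ and $\mu=\Delta/(4+\log(B+1))$. Let the *blocks* $E_1,\dots,E_B$ be spanned by consecutive groups of $q$ columns of a uniformly random orthogonal matrix. Let $v_b$ be independent uniform unit vectors in $E_b$. Write $w_b$ for the projection of $w$ onto $E_b$, and define
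$$\phi_b(w)=\tfrac12\sqrt{\|w_b\|^2+\mu^2}-\langle v_b,w\rangle-b\Delta.$$
Let $\psi(0)=0$ and $\psi'(x)=\min\{1,(e^x-1)_+/B\}$. Then $\psi$ is convex, it vanishes on $(-\infty,0]$, and $x-\log(B+1)\le\psi(x)\le x_+$. Define nested smooth maxima by
$$\Phi_1=\phi_1,\qquad\Phi_b=\Phi_{b-1}+\mu\,\psi\big((\phi_b-\Phi_{b-1})/\mu\big).$$
This operation is jointly convex and nondecreasing in $(\Phi_{b-1},\phi_b)$, so each $\Phi_b$ is convex. The gradient of $\Phi_b$ is a convex combination of $\nabla\Phi_{b-1}$ and $\nabla\phi_b$, so its norm is at most $3/2$.

The one-sided derivatives of $\psi'$ satisfy $\psi''\le\psi'+1/B$. Along any unit-speed line, the right second derivatives therefore obey
$$\Phi_b''\le(1-\psi')\Phi_{b-1}''+\frac{\psi'}{2\mu}+\frac9\mu\Big(\psi'+\frac1B\Big).$$
By induction, $\Phi_b''\le(9.5+9b/B)/\mu$. So $\Phi_B$ has normalized smoothness $O(B^{3/2}\log(B+1))$, which is at most $\kappa$ when $c$ is small.

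**The subspace map.** Say that $w$ *touches* block $b$ if $\|w_b\|>\mu$. Say that it *solves* block $b$ if, in addition, $\langle v_b,w\rangle>\|w_b\|/2$. Let $b$ be the last block that $w$ touches, with $b=0$ if there is none. The *level* $l$ of $w$ is $b+1$ if $b=0$ or $w$ solves block $b$. Otherwise it is $b$. With the conventions $\nabla\Phi_0=0$ and $E_{B+1}=\{0\}$, set
$$U(w)=\mathrm{span}(\nabla\Phi_{l-1}(w))+E_l .$$
This subspace has dimension at most $k$.

Suppose $l\le B$. Then $w$ does not solve block $l$, so $\phi_l(w)\ge-l\Delta-\mu$. Hence
$$\Phi_l(w)\ge\phi_l(w)-\mu\log(B+1)\ge-(l+1)\Delta+3\mu.$$
Every block $b>l$ is untouched, so $\phi_b(w)\le-(l+1)\Delta+2\mu$. Therefore $\Phi_B=\Phi_l$ in a neighbourhood of $w$, and $\nabla\Phi_B(w)\in U(w)$. At level $B+1$ this inclusion holds by definition.

The same calculation shows that $\Phi_B(w)\ge-(B+1)\Delta\ge-1/(4\sqrt B)$ whenever $l\le B$. At the point $B^{-1/2}\sum_bv_b\in W$ we have $\Phi_B\le\max_b\phi_b\le-1/(2\sqrt B)$. So every point of level at most $B$ is at least $1/(4\sqrt B)$ above the minimum of $\Phi_B$.

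**The map hides level $B+1$.** Run the algorithm on the all-zero dataset. Fix its coins and count its output as one more query. We simulate the answers in stages $b=1,\dots,B$.

In stage $b$, a query that solves block $b$ ends the stage and becomes the first query of stage $b+1$. Any other query is answered as if it touched no block after $b$. These answers, and the history before stage $b$, are determined by
$$I_b=(E_1,\dots,E_b,\ v_1,\dots,v_{b-1}).$$
So if stage $b$ is reached, $I_b$ determines a list of at most $Q+1$ points that would be queried if the stage never ended.

Given $I_b$, the vector $v_b$ is uniform on the unit sphere of $E_b$. By (2), stage $b$ ends with conditional probability at most $(Q+1)e^{-q/8}\le e^{-q/16}$. All $B$ stages end with probability at most $e^{-qB/16}$.

Call the simulation *faulty* if a point in the list of some stage $b$ touches a later block. Given $I_b$, each basis vector of a later block is uniform on the unit sphere of a space of dimension at least $p-qB$. A point that touches this block has inner product above $\mu/\sqrt q$, in absolute value, with one of these vectors. By (2), the simulation is faulty with probability at most
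$$2qB^2(Q+1)\,e^{-(p-qB)\mu^2/(2q)}.$$
Since $q,B\le n\epsilon$, this is at most $e^{-qB/16}$ for polynomially large $p$.

A simulation that is not faulty agrees with the real run, and an output of level $B+1$ then forces all $B$ stages to end. So on the all-zero dataset, the output has level $B+1$ with probability at most $2e^{-qB/16}$.

**Group privacy.** Replace $n'=\lfloor qB/(32\epsilon)\rfloor\le n$ of the zero losses by $\Phi_B$. This dataset has $\Lambda(w)=0$ everywhere. Apply group privacy for each fixed map, and then average over the construction. The output has level $B+1$ with probability at most $2e^{-qB/32}<1/2$. The expected excess risk is therefore at least
$$\frac{n'}n\cdot\frac1{8\sqrt B}=\Omega(u\sqrt B).\qquad∎$$

The algorithm of Theorem 4.2 meets the query limit once $k\ge C\log(2/u)$. In that range, Theorems 4.2 and 4.5 match up to logarithms for every $\kappa$. For nonsmooth losses they match up to a constant, at $\sqrt{k/n\epsilon}$.

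## 5 Private Selection of the Public Dataset

Computing GSD on raw private gradients is not differentially private, as [GKW23] note. A known selection method lets us compete with the best public dataset without computing GSD at all.

We use [LT19, Theorem 3.2]. Suppose an $\epsilon_1$-DP algorithm outputs a candidate and a score. Repeat it independently, stop after each run with a fixed probability $\pi$, and return the best-scoring run. The result is $3\epsilon_1$-DP.

**Corollary 5.1 (Selection).** *Given $M$ public subspace maps, let $A_i$ be the bound of Theorem 4.2 for map $i$, with $\mathbb E\Lambda$ replaced by $\sup_w\Lambda(w)$. There is an $\epsilon$-DP algorithm with expected excess risk*
$$O\Big(\min_iA_i+\frac{LD\log(2Mn\epsilon)}{n\epsilon}\Big).$$

*Proof.* Assume $u\le1/6$, since otherwise the bound is trivial. Fix $w_0\in W$. Each run picks $i$ uniformly and applies Theorem 4.2 with budget $\epsilon/6$. Its score is $F(w_0)-F(\hat w)$ plus Laplace noise of scale $12LD/(n\epsilon)$. A run is $\epsilon/3$-DP, so the whole procedure is $\epsilon$-DP. Take $\pi=1/(2Mn\epsilon)$.

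By Markov's inequality, each run has excess risk $O(\min_iA_i)$ with probability at least $1/(2M)$. The procedure stops before such a run occurs with probability at most $2M\pi=1/(n\epsilon)$, and the excess risk is always at most $LD$. Choosing by noisy score loses at most twice the largest absolute noise value. The expectation of that value is $O(LD(1+\log(1/\pi))/(n\epsilon))$. ∎

## 6 Limitations and Discussions

Our results concern empirical risk and convex losses, and smoothness is assumed for each example. We count gradient and subspace evaluations, and treat projections, linear minimization and the choice of $\alpha$ as exact. The constants are not optimized, and we report no experiments.

The improvement is in the strength of the privacy guarantee and in the matching lower bounds. When $\delta>0$ is acceptable, Gaussian noise gives a $\sqrt k$ dependence, which Theorem 4.4 rules out for $\delta=0$.

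Theorem 4.4 is a worst case over domains, and particular domains may allow a better dependence on GSD. Theorem 4.5 ranges over arbitrary subspace maps and limits the number of queries. We do not know whether $\kappa^{1/3}$ remains necessary for an algorithm that knows the entire map. A logarithmic gap also remains in the smooth regime.

## 7 Conclusion

A moving public subspace removes the dependence on the model dimension even under pure DP. For smooth losses with rank-$k$ gradients, the minimax excess risk in high dimension is $k/n\epsilon+\mathrm{GSD}$, up to the square root of a logarithm in the first term. As smoothness degrades, the first term for algorithms with a bounded number of subspace queries grows like $\kappa^{1/3}$ until it reaches $\sqrt{k/n\epsilon}$.
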